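# A short proof of the Stieltjes property and two-sided bounds for the block Kreĭn–Nudelman quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kreĭn–Nudelman quadrature, introduced by Druskin and Zimmerling to approximate $B^T(A+sI)^{-1}B$ for symmetric positive definite $A$. It terminates the block Lanczos recursion with a damper $\varphi+\sqrt s\,\phi$. Their main result is that this quadrature is a Stieltjes function with a branch cut on the negative semiaxis, and that for $s>0$ it lies between the Gauß and Gauß–Radau quadratures. We prove this without continued fractions. Both statements follow from the nonsingularity of the last block of the solution of one linear system, the first by Cauchy's formula and the second by completing a square. We assume exact arithmetic, no breakdown or deflation, $\phi>0$ and $\varphi\ge0$. The proof covers every block size, gives strict inequalities, and yields the spectral density explicitly.

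**Keywords:** Block Lanczos · Quadrature · Stieltjes string · Kreĭn–Nudelman · Quadratic pencil

## 1 Introduction

### 1.1 Problem statement

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (s.p.d.), and let the columns of $B\in\mathbb R^{n\times p}$ be orthonormal. The quantity to be approximated is the transfer function
$$
\mathcal F(s)=B^T(A+sI)^{-1}B .
$$
After $m$ block Lanczos steps one has the Gauß quadrature $\mathcal F_m$ [6] and the Gauß–Radau quadrature $\widetilde{\mathcal F}_m$, which enclose $\mathcal F(s)$ for $s>0$ [10]. They are the responses of a discrete string whose far end is fixed or free, respectively. Following Kreĭn and Nudelman [7], Druskin and Zimmerling [4] attached a damper to that end and obtained a third quadrature $\widehat{\mathcal F}_m^{\phi,\varphi}$. Their main result [4, Proposition 1] says that, for s.p.d. $\phi$ and $\varphi$, it is a Stieltjes function with a branch cut and obeys the same enclosure.

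The proof in [4] first identifies the response of the string with a matrix continued fraction by induction. It then carries the Stieltjes property and monotonicity through the Möbius map at each level, and recovers the two classical rules as limits. The Stieltjes property for $p>1$ is left open in the closing remark of [4]. Matrix linear fractional maps are treated in the much more extensive theory of the truncated Stieltjes moment problem [1, 5].

The sequel [9, Proposition 1] states the result for $\varphi=0$, with strict inequalities, and places the proof in its appendix on continued fractions. That appendix was not available to us. Our comparison with [9] therefore rests on its main text, and we claim no priority for the block case.

Here we keep the end point of the string as an unknown instead of eliminating it. The system matrix is then a quadratic polynomial in $\sqrt s$ with positive semidefinite coefficients, and one short lemma about it gives both statements. No continued fraction, Möbius map, limit in the parameters or representation theorem for Stieltjes functions is needed. The result contains the versions in both [4] and [9].

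The individual tools are classical. The lemma is the passivity argument for electrical networks and damped vibrations (cf. [2, 8]), and the bounds are a form of Dirichlet–Neumann bracketing [3]. The energy identity of the damped string, and the link between energy outflow and spectral density, appear in [9, Section 4], where they serve to select $\phi$. A direct comparison of the Gauß and Gauß–Radau matrices appears in [10, Section 5.1]. Our contribution is to assemble these ideas into a short and complete proof.

Section 2 recalls the string and the two classical quadratures. Section 3 introduces the quadratic pencil and states the result, and Section 4 illustrates the density. Appendix A constructs the string parameters, and Appendix B contains the whole proof.

### 1.2 Notation

For Hermitian matrices, $G_1<G_2$ (resp. $G_1\le G_2$) means that $G_2-G_1$ is positive definite (resp. semidefinite). For $G\ge0$ we put $\|u\|_G^2=u^*Gu$. Vectors are split into blocks $u_i\in\mathbb C^p$, and $E_k$ is the $k$-th block column of an identity matrix of the appropriate order. The imaginary unit is $\imath$.

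We write $\mathbb R_+=(0,\infty)$ and $\mathbb R_-=(-\infty,0]$, and take $\operatorname{Re}\sqrt s>0$ on $\mathbb C\setminus\mathbb R_-$. A matrix function on $\mathbb C\setminus\mathbb R_-$ is a *Stieltjes function* if it equals a convergent integral $\int_0^\infty(x+s)^{-1}d\mu(x)$ with a positive semidefinite matrix measure $\mu$.

## 2 Block Gaußian quadratures and Stieltjes strings

Throughout, $m\ge1$ block Lanczos steps are carried out in exact arithmetic, without breakdown or deflation. They produce an s.p.d. block tridiagonal matrix $T_m\in\mathbb R^{mp\times mp}$ with diagonal blocks $\alpha_1,\dots,\alpha_m$ and nonsingular subdiagonal blocks $\beta_2,\dots,\beta_m$. The Gauß quadrature is
$$
\mathcal F_m(s)=E_1^T(T_m+sI)^{-1}E_1 .
$$

As in [4, 10], we write the block Cholesky factorization of $T_m$ in the form
$$
\widehat K_m^TT_m\widehat K_m=J_m\Gamma_m^{-1}J_m^T \tag{1}
$$
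(see Appendix A). The matrix $J_m$ has blocks $I_p$ on the diagonal, $-I_p$ on the subdiagonal and zeros elsewhere. The matrix $\Gamma_m=\operatorname{blkdiag}(\gamma_i)$ is s.p.d., and $\widehat K_m=\operatorname{blkdiag}(\hat\kappa_i)$ is nonsingular with $\hat\kappa_1=I_p$.

With $\hat\gamma_i=\hat\kappa_i^T\hat\kappa_i>0$, the *block Stieltjes string* is the system
$$
\begin{aligned}
\gamma_1^{-1}(\mathcal U_1-\mathcal U_2)+s\hat\gamma_1\mathcal U_1&=I_p,\\
\gamma_{i-1}^{-1}(\mathcal U_i-\mathcal U_{i-1})+\gamma_i^{-1}(\mathcal U_i-\mathcal U_{i+1})+s\hat\gamma_i\mathcal U_i&=0,\qquad i=2,\dots,m,
\end{aligned}\tag{2}
$$
for $p\times p$ blocks $\mathcal U_1,\dots,\mathcal U_{m+1}$. It is closed by one end condition. For the fixed end $\mathcal U_{m+1}=0$, the system matrix is $\widehat K_m^T(T_m+sI)\widehat K_m$ by (1), so $\mathcal U_1=\mathcal F_m(s)$. The free end $\mathcal U_{m+1}=\mathcal U_m$ defines the Gauß–Radau quadrature, $\mathcal U_1=\widetilde{\mathcal F}_m(s)$.

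## 3 Block Kreĭn–Nudelman extension

Let $\phi>0$ and $\varphi\ge0$ be real symmetric $p\times p$ matrices. The Kreĭn–Nudelman quadrature of [4] is $\widehat{\mathcal F}_m^{\phi,\varphi}(s)=\mathcal U_1$, where (2) is closed by
$$
\gamma_m^{-1}(\mathcal U_{m+1}-\mathcal U_m)+(\varphi+\sqrt s\,\phi)\,\mathcal U_{m+1}=0. \tag{3}
$$
Eliminating $\mathcal U_{m+1}$ gives the form used in computations, in which the last diagonal block of $T_m$ is replaced by
$$
\alpha_m-\hat\kappa_m^{-T}\gamma_m^{-1}\bigl(\gamma_m^{-1}+\varphi+\sqrt s\,\phi\bigr)^{-1}\gamma_m^{-1}\hat\kappa_m^{-1}.
$$
Setting $\phi=\varphi=0$ turns (3) into the free end condition, and this block into the Gauß–Radau block of [10].

We work with (2)–(3) as they stand. With $z=\sqrt s$ and $U=[\mathcal U_1;\dots;\mathcal U_{m+1}]$, they read
$$
\mathcal P(z)U=E_1,\qquad \mathcal P(z)=S+zD+z^2M. \tag{4}
$$
Here $S,D,M\ge0$ are the real symmetric matrices of order $(m+1)p$ with the quadratic forms
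$$
\begin{gathered}
u^*Su=\sum_{i=1}^m\|u_{i+1}-u_i\|^2_{\gamma_i^{-1}}+\|u_{m+1}\|_\varphi^2,\\
u^*Du=\|u_{m+1}\|_\phi^2,\qquad
u^*Mu=\sum_{i=1}^m\|u_i\|_{\hat\gamma_i}^2 .
\end{gathered}\tag{5}
$$
The matrix $\mathcal P(z)$ is block tridiagonal, with nonsingular off-diagonal blocks $-\gamma_i^{-1}$. We regard the blocks of the solution as rational functions of $z$:
$$
\mathcal U_i(z)=E_i^T\mathcal P(z)^{-1}E_1,\qquad \widehat{\mathcal F}_m^{\phi,\varphi}(s)=\mathcal U_1(\sqrt s).
$$

**Proposition 1.** *Let $m,p\ge1$, let $T_m$ be as in Section 2, and let $\phi>0$ and $\varphi\ge0$.*

1. *$\widehat{\mathcal F}_m^{\phi,\varphi}$ is a Stieltjes function whose branch cut is all of $\mathbb R_-$. More precisely, for $s\in\mathbb C\setminus\mathbb R_-$,*
$$
\widehat{\mathcal F}_m^{\phi,\varphi}(s)=\int_0^\infty\frac{\hat\rho_m(x)}{x+s}\,dx,\qquad
\hat\rho_m(x)=\frac{\sqrt x}{\pi}\,\mathcal U_{m+1}(\imath\sqrt x)^*\,\phi\;\mathcal U_{m+1}(\imath\sqrt x). \tag{6}
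$$
*For every $x>0$ the matrix $\hat\rho_m(x)$ is positive definite, and*
$$
\widehat{\mathcal F}_m^{\phi,\varphi}(-x-\imath0)-\widehat{\mathcal F}_m^{\phi,\varphi}(-x+\imath0)=2\pi\imath\,\hat\rho_m(x). \tag{7}
$$

2. *For all $s\in\mathbb R_+$,*
$$
\mathcal F_m(s)<\widehat{\mathcal F}_m^{\phi,\varphi}(s)<\widetilde{\mathcal F}_m(s). \tag{8}
$$

We prove this in Appendix B. Taking $\varphi>0$ gives [4, Proposition 1], and taking $\varphi=0$ gives [9, Proposition 1]. The nonzero jump (7) shows that the quadrature is not meromorphic near any point of $\mathbb R_-$.

## 4 Spectral density and an example

Take $m=p=1$, $T_1=1$, $\phi=1$ and $\varphi=0$. Then
$$
\mathcal P(z)=\begin{pmatrix}1+z^2&-1\\-1&1+z\end{pmatrix},\qquad
\mathcal U_2(z)=\frac1{z(1+z+z^2)},\qquad \mathcal U_1(z)=(1+z)\,\mathcal U_2(z).
$$
For $s>0$, Proposition 1 becomes
$$
\frac1{1+s}<\frac{1+\sqrt s}{\sqrt s\,(1+\sqrt s+s)}
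=\int_0^\infty\frac{dx}{\pi\sqrt x\,(1-x+x^2)(x+s)}<\frac1s .
$$

Here, as in general, the density is positive beyond the spectrum of $A$. This matters for the separate scalar estimate [4, Proposition 2], which we neither use nor reprove. It bounds $|B^Tf(A)B-\int_0^\infty f\hat\rho_m\,dx|$ using only the values of $f$ on $[0,d]$, where $d\ge\|A\|$. Such a bound needs an additional tail term: a nonzero continuous $f\ge0$ with compact support in $(d,\infty)$ makes the error positive and the stated bound zero.

## 5 Conclusion

For a Lanczos recursion without breakdown or deflation, and a damper with $\phi>0$ and $\varphi\ge0$, every nonzero load at the first node of the string moves the damped end. For negative $s$ the damper therefore absorbs energy, which produces a positive definite spectral density. For positive $s$, fixing the end strictly lowers the response and freeing it strictly raises the response. Neither argument depends on the block size.

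## Appendix A. The Stieltjes parameters

The factorization (1), taken from [10], is part of the definition of the quadrature. We verify it for completeness.

Write $T_m=L\Delta L^T$, where $\Delta=\operatorname{blkdiag}(\delta_i)>0$ and $L$ is unit lower block bidiagonal. The subdiagonal blocks $\ell_i=\beta_i\delta_{i-1}^{-1}$ of $L$ are nonsingular. Put
$$
\hat\kappa_1=I_p,\qquad \hat\kappa_i=-\ell_i^{-T}\hat\kappa_{i-1}\quad(i\ge2),\qquad \gamma_i^{-1}=\hat\kappa_i^T\delta_i\hat\kappa_i .
$$
Then $L^T\widehat K_m=\widehat K_mJ_m^T$, and (1) follows.

## Appendix B. Quadratic pencil interpretation

### B.1 The damped end

**Lemma 1.** *Under the assumptions of Proposition 1, the matrices $\mathcal P(z)$ and $\mathcal U_{m+1}(z)$ are nonsingular whenever $\operatorname{Re}z\ge0$ and $z\ne0$.*

*Proof.* We first note that
$$
\mathcal P(z)u=E_1v\ \text{ and }\ u_{m+1}=0\quad\Longrightarrow\quad u=0\ \text{ and }\ v=0. \tag{9}
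$$
Indeed, the subdiagonal blocks are nonsingular, so block rows $m+1,m,\dots,2$ give $u_m=0,\dots,u_1=0$ in turn.

If $\mathcal P(z)u=0$, then
$$
0=\operatorname{Re}\bigl(z^{-1}u^*Su+u^*Du+z\,u^*Mu\bigr)\ge\|u_{m+1}\|_\phi^2 .
$$
Thus $u_{m+1}=0$, and $u=0$ by (9). Hence $\mathcal P(z)$ is nonsingular. Applying (9) to $u=\mathcal P(z)^{-1}E_1v$ shows that $\mathcal U_{m+1}(z)v=0$ only for $v=0$. $\square$

### B.2 Proof of Proposition 1

*The jump.* By Lemma 1, the quadrature is holomorphic on $\mathbb C\setminus\mathbb R_-$. For $t>0$, its boundary values at $-t^2\pm\imath0$ are $\mathcal U_1(\pm\imath t)$. Let $U=\mathcal P(\imath t)^{-1}E_1$. Since $\mathcal P(-\imath t)=\mathcal P(\imath t)^*$,
$$
\mathcal U_1(-\imath t)-\mathcal U_1(\imath t)
=U^*\bigl[\mathcal P(\imath t)-\mathcal P(-\imath t)\bigr]U
=2\imath t\,U^*DU
=2\pi\imath\,\hat\rho_m(t^2). \tag{10}
$$
This is (7). Moreover $\hat\rho_m(t^2)>0$, because $\phi>0$ and $\mathcal U_{m+1}(\imath t)$ is nonsingular.

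*The integral.* For real $z>0$ we have $z^{-1}\mathcal P(z)\ge S+D$ if $z\le1$, and $z^{-1}\mathcal P(z)\ge D+M$ if $z\ge1$. Both lower bounds are positive definite by (5). The rational function $z\,\mathcal U_1(z)$ is therefore bounded on $\mathbb R_+$, so it has no pole at $0$ or $\infty$. By Lemma 1, it is then holomorphic and bounded on the whole half-plane $\operatorname{Re}z\ge0$.

Fix $s\notin\mathbb R_-$, and integrate $2z\,\mathcal U_1(z)/(z^2-s)$ counterclockwise around the half-disc $\{|z|\le R,\ \operatorname{Re}z\ge0\}$ with $R>|\sqrt s|$. The only pole inside is $\sqrt s$, with residue $\mathcal U_1(\sqrt s)$, and the arc contributes $O(1/R)$. Let $R\to\infty$, pair the points $z=\pm\imath t$, and use (10):
$$
\mathcal U_1(\sqrt s)
=\frac1{2\pi\imath}\int_0^\infty\frac{\mathcal U_1(-\imath t)-\mathcal U_1(\imath t)}{t^2+s}\,2t\,dt
=\int_0^\infty\frac{\hat\rho_m(x)}{x+s}\,dx .
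$$
The integrals converge absolutely because $t\,\mathcal U_1(\pm\imath t)$ is bounded. This proves (6) and the first statement.

*The bounds.* For s.p.d. $X$ and real vectors $b,u$, completing the square gives
$$
b^TX^{-1}b=\max_u\,(2b^Tu-u^TXu),
$$
with the maximum attained only at $u=X^{-1}b$. Fix $s>0$ and $0\ne v\in\mathbb R^p$. We apply this with $b=E_1v$ to the matrices of the three strings:

- the damped string, with matrix $\mathcal P(\sqrt s)$;
- the fixed string, whose matrix is the leading $mp\times mp$ block of $\mathcal P(\sqrt s)$;
- the free string, whose matrix is $\mathcal P(\sqrt s)$ with $\phi=\varphi=0$.

All three are s.p.d. by (5). Put $\mathcal L(u)=2v^Tu_1-u^T\mathcal P(\sqrt s)u$. Its unique maximizer $w=\mathcal P(\sqrt s)^{-1}E_1v$ has $w_{m+1}\ne0$ by Lemma 1. Therefore
$$
v^T\mathcal F_m(s)v=\max_{u_{m+1}=0}\mathcal L(u)
\;<\;\mathcal L(w)\;<\;
\max_u\Bigl(\mathcal L(u)+\|u_{m+1}\|^2_{\varphi+\sqrt s\phi}\Bigr)=v^T\widetilde{\mathcal F}_m(s)v .
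$$
Since $\mathcal L(w)=v^T\widehat{\mathcal F}_m^{\phi,\varphi}(s)v$, this is (8). $\square$
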